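\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{openproblem}{Open Problem}

\newcommand{\cY}{\mathcal{Y}}
\newcommand{\help}{\operatorname{help}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Ex}{\mathbb{E}}

\title{How Much Bandwidth Does One-Round MST Need?\\
A Near-Linear Lower Bound for the Congested Clique\\ with Endpoint Output}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that computing a minimum spanning tree (MST) in one round of the unicast congested clique requires a link bandwidth of $\Omega(n/\log^6 n)$ bits, when the edge weights are integers of at most $n^3$ and each tree edge has to be output by one of its endpoints. The bound applies to algorithms that use shared randomness and succeed with probability $3/4$. The best previous bound, due to Robinson, was $\Omega(\log^3 n)$. Since $O(n\log n)$ bits suffice for a node to send its entire input, our result determines the one-round bandwidth up to a polylogarithmic factor. For the same weights and success probability, the bound also holds in the distributed sketching model, even if the referee only needs the parity of the weight of the MST.
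\end{abstract}

\section{Introduction}

We study the bandwidth needed to compute a minimum spanning tree (MST) in a single round of the congested clique~\cite{LPPP}. The input is a connected simple graph on $n$ nodes with IDs $1,\dots,n$ and edge weights in $\{0,\dots,U\}$. Initially, a node knows $n$, its own ID, the IDs of its neighbors, and the weights of its incident edges. All nodes see a common random string. We work in the \emph{unicast} model: every node sends a separate message of at most $L$ bits to every other node, whether or not the two are adjacent in the input. The number $L$ is the \emph{bandwidth}.

After this round, each node outputs some of its incident edges, and the algorithm succeeds if the union of the outputs is an MST. We call this requirement \emph{endpoint output}. It does not ask any node to learn the whole tree.

We also consider the \emph{distributed sketching} model. Here the nodes have the same initial knowledge and shared randomness, but each sends a single message, its \emph{sketch}, to a referee who produces the answer.

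In both models there is a trivial solution with $O(n\log U)$-bit messages, in which every node sends all of its edges. We show that, for $U\ge n^3$, no algorithm improves on it by more than a polylogarithmic factor.

\section{Our Contributions and Related Work}

With bandwidth $O(\log n)$, the round complexity of MST was reduced from $O(\log\log n)$~\cite{LPPP} to $O(\log\log\log n)$~\cite{HPPSS}, then to $O(\log^* n)$~\cite{GP}, and finally to a constant~\cite{JN,Now}. Robinson~\cite{Rob} showed that this constant cannot be one: a one-round algorithm with endpoint output needs bandwidth $\Omega(\log^3 n)$. He also pointed out that it is not clear whether the known algorithms can be compressed into one round with sublinear bandwidth. We close the gap between $\log^3 n$ and $n\log n$ up to a polylogarithmic factor.

\begin{theorem}\label{thm:main}
Let $U\ge n^2$. Consider a one-round algorithm for the unicast congested clique, with shared randomness and endpoint output, that computes an MST with probability at least $\frac34$ on every connected $n$-node graph with weights in $\{0,\dots,U\}$. Its bandwidth is
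\[
  \Omega\!\left(\frac{n\,\log(2U/n^2)}{\log^7 n}\right),
\]
where the hidden constant is absolute. For $U=n^3$, this is $\Omega(n/\log^6 n)$.
\end{theorem}

Together with~\cite{JN}, this gives an exponential gap between the bandwidth needed for one round and for a constant number of rounds. The proof also settles the sketching complexity of exact MST up to a polylogarithmic factor.

\begin{theorem}\label{thm:sketch}
For the same graphs and success probability, the bound of Theorem~\ref{thm:main} holds for the worst-case sketch length of every distributed sketching protocol with shared randomness that outputs an MST, or just the parity of its weight.
\end{theorem}

The bound of~\cite{Rob} uses only the weights $0$ and $1$. It rests on Yu's $\Omega(\log^3 n)$ bound for sketching connectivity~\cite{Yu}, which builds on the work of Nelson and Yu~\cite{NY}. A near-linear bound needs many more weights. Indeed, for $U\le\operatorname{poly}(n)$, sending the connectivity sketch of Ahn, Guha, and McGregor~\cite{AGM} once for every weight threshold solves MST with $O(U\log^3 n)$ bits.

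To our knowledge, no bound above $\Omega(\log^3 n)$ has been published for MST with constant error in either model. Polynomial sketching lower bounds are known for maximal matching and maximal independent set~\cite{AKO}. Robinson and Tan~\cite{RT} recently proved an $\Omega(n^{1/3})$ bound for sketching a spanning tree, but it requires exponentially small error.

In dynamic streams, exact MST needs $\Omega(n^2)$ space in one pass. This is folklore; see Assadi, Kol, and Zhang~\cite{AKZ}, who also treat multiple passes. Such bounds restrict \emph{linear} sketches. They do not apply to our models, where a node sees its final neighborhood and can, for instance, send its lightest edges.

We use several earlier ideas. The reduction in which a referee simulates two nodes $a$ and $b$ is Robinson's~\cite{Rob}. Hiding a node's important edge among irrelevant ones is the basis of~\cite{NY,Yu}. Recovering edges in order of weight is an instance of augmented indexing~\cite{MNSW}, and is used for MST in~\cite{AKZ}. Lemma~\ref{lem:swap} uses the pinning argument of~\cite{Mon,RagTan}, and our summation over dyadic intervals resembles the information-transfer method of~\cite{PD}. The new ingredients are the proxy sketches and the shared decoy blocks described below. They allow us to handle dense graphs, in which the second endpoints of the edges send too many bits to be neglected.

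\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:sketch}}

Fix two IDs $a$ and $b$. Call a connected graph with weights in $\{0,\dots,U\}$ \emph{legal} if $\{a,b\}$ is an edge and is the only edge of odd weight. In a legal graph, an MST contains $\{a,b\}$ exactly when its weight is odd, so all MSTs agree on this edge.

A \emph{$K$-bit protocol} is a sketching protocol with shared randomness in which every sketch has exactly $K$ bits and the referee additionally sees the weighted edges incident to $a$ and $b$. On every legal graph, it must decide with probability at least $\frac34$ whether $\{a,b\}$ is in the MST. We treat private coins as part of the shared string. Logarithms are to base two, and we put $w=\lfloor\log(2U/n^2)\rfloor\ge1$.

\begin{proposition}\label{prop:main}
Every $K$-bit protocol has $K=\Omega(nw/\log^7 n)$.
\end{proposition}

Theorem~\ref{thm:sketch} follows at once, since padding sketches to a common length costs one bit. For Theorem~\ref{thm:main}, let the sketch of a node consist of the two messages it would send to $a$ and $b$. The referee can then compute the outputs of $a$ and $b$, and it checks whether either contains $\{a,b\}$. This is a $K$-bit protocol with $K=2(L+1)$.

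It remains to prove the proposition. Fix a $K$-bit protocol, and assume that $n$ is sufficiently large.

\paragraph{Overview.}
We use a random bipartite graph between \emph{rows} and \emph{columns}. Each row has $d$ edges, listed in order of weight, and the low-order bits of each weight form a random \emph{payload}. Suppose that a decoder knows all payloads at the rows before row $i$, and at the first $t$ neighbors of row $i$. It can then use the protocol to learn the payload of the next edge of row $i$ (Lemma~\ref{lem:decode}).

We would like to sum this over $t$. The difficulty is that every step gives the decoder an entire new column, and this help might be what makes the next payload readable. Our key lemma says that the help provided by a set of columns is essentially no larger when the preceding columns have been given away than when they have not (Lemma~\ref{lem:key}). Hence, if most payloads could be read one after the other, then many could be read when the columns given away follow a fixed periodic pattern. The chain rule over the rows excludes this (Lemma~\ref{lem:periodic}).

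To prove the key lemma, we show that almost all the help passes through a $K$-bit \emph{proxy}. This is the sketch that row $i$ would send if some of its edges led to other known columns, called \emph{decoys}. All rows use decoys, which makes the proxy a typical sketch (Lemma~\ref{lem:proxy}). Decoys come in blocks, and the number of rows that share a block is proportional to its length. As a result, a block can be traded for the true columns at a small cost per edge (Lemma~\ref{lem:swap}).

\subsection{The Hard Input Distribution}

Let $N=\lfloor (n-2)/2\rfloor$, and let $h$ be the largest integer with $10^6h^5\,2^h\le N$. Put
\[
  d=2^h,\qquad \kappa=1000h^3,\qquad J_j=\kappa\,2^{h-j}\quad(0\le j\le h).
\]
Thus $h=\Theta(\log n)$ and $d=\Theta(n/\log^5 n)$.

\paragraph{Wirings and payloads.}
The nodes are $a$, $b$, the rows $u_1,\dots,u_N$, $N$ columns, and one leftover node if $n$ is odd. Every row has a set $S=\{0,\dots,d-1\}$ of \emph{slots}. A \emph{wiring} assigns a column to each slot of each row.

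Slot $s$ of row $k$ carries a payload $X_{k,s}$, uniform in $\{0,\dots,2^w-1\}$ and independent of everything else. We write $X_k$ for the tuple of payloads of row $k$. The slot gives an edge from $u_k$ to its column, of weight
\[
  2\big((kd+s)2^w+X_{k,s}\big)\;<\;nd\,2^w\;\le\;U .
\]
If several slots of a row lead to the same column, we keep only the lightest edge. In addition, every column has an edge of weight $0$ to $b$. The \emph{sketch} of a row or column under a wiring is the message that the protocol prescribes for these incident edges. Where the protocol prescribes nothing, we fix an arbitrary message.

Some rows and columns will be declared \emph{exposed}. A payload is exposed if its row is exposed, or if its slot is wired to an exposed column. Given the wiring and the random string, the sketch of an exposed node is a function of the exposed payloads.

\paragraph{Decoy blocks.}
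For each $j\in\{0,\dots,h\}$ there is a \emph{pool} $j$, consisting of $2(h+1)J_j$ \emph{blocks} numbered from $1$. Each block of pool $j$ is a sequence of $2^j$ independent uniform columns, at positions $0,\dots,2^j-1$. Each row $k$ independently draws a uniform block number $\beta_k(j)$ in every pool $j$, and a uniform column $y_{k,s}$ for every slot $s$.

A \emph{dyadic interval of level $j$} is a set $[c2^j,(c+1)2^j)\subseteq S$ with $c$ an integer. A \emph{labeling} is a map $\lambda\colon S\to\{0,\dots,h\}\cup\{*\}$ such that, for each $j$, the slots labeled $j$ lie in one dyadic interval of level $j$. To wire row $k$ according to $\lambda$, we connect
\begin{itemize}
\item each slot $s$ labeled $*$ to the column $y_{k,s}$, and
\item each slot $s$ labeled $j$ to the column at position $s\bmod 2^j$ of block $\beta_k(j)$ of pool $j$.
\end{itemize}

\paragraph{Shapes.}
Let $\cY$ be the family of the $2h$ sets
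\[
  \{s\in S:\text{bit $\ell$ of $s$ equals }c\},\qquad 0\le\ell<h,\quad c\in\{0,1\},
\]
where bit $0$ is the least significant. Each of these sets has size $d/2$, and each slot lies in exactly $h$ of them.

A \emph{shape} is a pair $\theta=(V,Y)$ of a dyadic interval $V$ and a set $Y\in\cY$. Its \emph{decoy slots} are
\[
  D(\theta)=[0,\min V)\cup(V\cap Y).
\]
The shape defines a labeling: a decoy slot $s$ gets the level of the smallest dyadic interval containing $V\cup\{s\}$, and every other slot gets $*$.

Each row independently draws a shape. It picks $Y$ uniformly, a level uniformly from $\{0,\dots,h\}$, and $V$ uniformly among the intervals of that level. So the shape $(V,Y)$ has probability
\begin{equation}\label{eq:nu}
  \nu(V,Y)=\frac{|V|}{2h(h+1)d}\;\ge\;\frac{|V|}{4h^2d}.
\end{equation}

\paragraph{Two experiments.}
Finally, we independently draw uniform \emph{spare columns} $e_1,\dots,e_{2d}$, a uniform row index $i$, and a uniform $p_j\in\{0,\dots,J_j-1\}$ for each pool $j$. Row $k$ is \emph{pinned} if $\beta_k(j)\le p_j$ for some $j$.

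In the \emph{reference experiment}, every row is wired according to its shape, and $m$ is uniform in $\{0,\dots,2d-1\}$. We expose the pinned rows, the rows $k<i$, all columns that occur in some block, and $e_1,\dots,e_m$.

The \emph{test experiment} differs in two ways. First, $m$ is uniform in $\{0,\dots,d-1\}$. Second, row $i$ is never exposed, and each of its slots $s$ is wired to $y_s:=y_{i,s}$. We write $x=X_i$, and $x_Z=(x_s)_{s\in Z}$ for $Z\subseteq S$. For $R\subseteq S$, let
\[
  C_R=\{\text{columns occurring in blocks}\}\cup\{e_1,\dots,e_m\}\cup\{y_s:s\in R\}.
\]
The \emph{environment} $E_R$ consists of the payloads that are exposed when $C_R$ is the set of exposed columns, together with the sketches of all rows and columns except $u_i$.

Let $\omega$ denote all random choices other than the payloads, including $i$, $m$, the $p_j$, and the random string of the protocol. \emph{Unless we say otherwise, all entropies refer to the test experiment and are conditioned on $\omega$.} With this convention, $E_R$ determines $x_R$, and it determines $E_{R'}$ for every $R'\subseteq R$. We abbreviate $E_t=E_{[0,t)}$, and define
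\[
  \Phi(R)=H(x\mid E_R),\qquad \pi=\Pr[y_0\notin C_\emptyset].
\]
Since $|C_\emptyset|\le 2(h+1)^2\kappa d+d\le N/100$, we have
\begin{equation}\label{eq:basic}
  \pi\ge0.99,\qquad \Phi(\emptyset)\le\pi dw,\qquad \Phi(S)=0 .
\end{equation}

For a labeling $\lambda$, the \emph{proxy} $\sigma_\lambda$ is the sketch that $u_i$ would send with the payloads $x$ if it were wired according to $\lambda$, using the block numbers $\beta_i(j)=p_j+1$. It is a function of $x$ and $\omega$. We write $\sigma_\theta$ for the proxy of a shape $\theta$.

For $t\in S$, let $\mu_t$ be the proxy of the following labeling: each slot $s<t$ gets the level of the smallest dyadic interval containing $s$ and $t$, and each slot $s\ge t$ gets $*$. In particular, $\mu_0$ is the actual sketch of $u_i$.

\subsection{Decoding the Next Payload}

The following lemma is the only place where we use the correctness of the protocol.

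\begin{lemma}\label{lem:decode}
$\displaystyle\sum_{t\in S}H(x_t\mid E_t)\le 0.82\,dw+K$.
\end{lemma}

\begin{proof}
Fix $t\ge1$ and let $C=C_{[0,t)}$. If $y_t\in C$, then $E_t$ contains $x_t$. Suppose that $y_t\notin C$. For a threshold $\tau\in\{1,\dots,2^w-1\}$, we modify the graph of the test experiment as follows.
\begin{itemize}
\item At every column in $C$, delete the edges to the rows $k<i$, and replace the edge to $b$ by an edge of weight $0$ to $a$.
\item Join the rows $k<i$, and the leftover node if there is one, to $b$ by edges of weight $0$.
\item Add the edge $\{a,b\}$ with weight $2\big((id+t)2^w+\tau\big)-1$.
\end{itemize}
The resulting graph is legal. It contains the edge of slot $t$ of row $i$, because all earlier slots of that row lead into $C$ and $y_t\notin C$.

We claim that $\{a,b\}$ is in the MST if and only if $x_t\ge\tau$. Apart from $\{a,b\}$, every edge that leaves $\{a,u_i\}\cup C$ comes from a slot $s\ge t$ of row $i$ or from a later row. So if $x_t\ge\tau$, then $\{a,b\}$ is the unique lightest edge of this cut. If $x_t<\tau$, then it is the unique heaviest edge of the cycle $a,y_0,u_i,y_t,b$. This proves the claim.

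The modification does not change the edges at the columns outside $C$ or at the rows $k\ge i$, so their sketches are part of $(E_t,\mu_0)$. The edges at all other nodes are determined by $\omega$, $\tau$, and the exposed payloads. Hence we can run the referee given $(\omega,E_t,\mu_0)$ and $\tau$.

Given the more significant bits of $x_t$, a single threshold determines the next bit. This threshold and the graph are independent of the random string, so we predict the bit with error at most $\frac14$. The binary entropy of $\frac14$ is less than $0.812$. Fano's inequality and the chain rule therefore give $H(x_t\mid E_t,\mu_0)\le0.812\,w$. For $t=0$ we use the trivial bound $w$, which is at most $0.008\,dw$ for large $n$.

Finally, $E_{t+1}$ determines $(E_t,x_t)$, so
\[
  \sum_{t}I(x_t;\mu_0\mid E_t)\le\sum_t\big(H(\mu_0\mid E_t)-H(\mu_0\mid E_{t+1})\big)\le K .
\]
Adding the two estimates proves the lemma.
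\end{proof}

\subsection{Properties of a Typical Row}

A \emph{configuration} consists of a wiring, the index $i$, the sets of exposed rows and columns, and the random string. Given a shape $\theta$ and a set $R\subseteq D(\theta)$, we obtain the \emph{rewired configuration} for $(\theta,R)$ from the test experiment as follows. We expose the columns $C_R$, and we rewire row $i$ according to $\theta$, using the block numbers $p_j+1$. The sketch of $u_i$ then becomes $\sigma_\theta$.

\begin{lemma}\label{lem:transfer}
Let $f$ be a nonnegative function of configurations, with expectation $\bar f$ in the reference experiment. Let $\Theta$ be a set of shapes, and choose a set $R_\theta\subseteq D(\theta)$ for each $\theta\in\Theta$. If $f_\theta$ denotes the expectation of $f$ on the rewired configuration for $(\theta,R_\theta)$, then
\[
  \sum_{\theta\in\Theta}\nu(\theta)f_\theta\le4\bar f .
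\]
\end{lemma}

\begin{proof}
Condition on $i$ and on all $p_j$. In the reference experiment, consider the event that row $i$ has shape $\theta$, that it is not pinned, and that $|R_\theta|\le m<|R_\theta|+d$. These three conditions are independent. The second has probability at least $1-\sum_j\frac{p_j}{2(h+1)J_j}\ge\frac12$, and the third has probability $\frac12$. So the event has probability at least $\nu(\theta)/4$.

Conditioned on this event, the configuration is distributed as the rewired one, for two reasons. First, the blocks of pool $j$ with numbers above $p_j$ are exchangeable, so we may assume that $\beta_i(j)=p_j+1$. Second, the columns $y_s$ with $s\in R_\theta$ are not used by the rewired row, so they act as $|R_\theta|$ further spare columns.

The events for different shapes are disjoint, and the lemma follows.
\end{proof}

For a fixed configuration, let $P$ denote the exposed payloads and $M$ the sketches of all rows and columns. In the reference experiment, neither the wiring nor $M$ depends on $i$. Moreover, $P=(P_0,X_1,\dots,X_{i-1})$, where $P_0$ consists of the payloads at the pinned rows and exposed columns. This allows us to apply the chain rule over $i$ in the next two lemmas.

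The first shows that much of $x$ remains unknown when the exposed slots form a set in $\cY$.

\begin{lemma}\label{lem:periodic}
$\displaystyle\sum_{Y\in\cY}\Phi(Y)\ge(\pi h-0.01)\,dw-32h^2K$.
\end{lemma}

\begin{proof}
For a fixed configuration, let $f=I(X_i;M\mid P)$. In the reference experiment, the sum of $f$ over all $i$ is at most $H(M)\le2NK$, so $\bar f\le2K$. Apply Lemma~\ref{lem:transfer} to the shapes $(S,Y)$ with $R_{(S,Y)}=Y$. By~\eqref{eq:nu}, we get $\sum_Yf_{(S,Y)}\le32h^2K$.

The rewiring changes only the slots of row $i$ in $Y$, and these lead to columns of $C_Y$ both before and after. So it changes neither the set of exposed payloads nor the edges at any unexposed column. Hence $(P,M)$ determines $E_Y$.

Each of the $d/2$ slots $s\notin Y$ has $y_s\notin C_Y$ with probability at least $\pi-d/N$. Therefore
\[
  \Phi(Y)\;\ge\; H(x\mid P,M)\;\ge\;\tfrac12\,dw\,(\pi-d/N)-f_{(S,Y)} .
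\]
Now sum over the $2h$ sets $Y$ and use $hd/N\le0.01$.
\end{proof}

The second shows that, once the proxy is known, exposing more columns says little about $x$. For a shape $\theta=(V,Y)$, put $R=[0,\min V)$ and $Z=V\cap Y$, and define
\[
  \varepsilon(\theta)=H(x\mid E_R,x_Z,\sigma_\theta)-H(x\mid E_{R\cup Z},\sigma_\theta)\;\ge\;0 .
\]

\begin{lemma}\label{lem:proxy}
$\displaystyle\sum_\theta\varepsilon(\theta)\le0.01\,dw$, where the sum is over all shapes.
\end{lemma}

\begin{proof}
If $Z$ is empty, then $\varepsilon(\theta)=0$. Otherwise $|Z|$ is one of the $h$ numbers $1,2,4,\dots,2^{h-1}$. Fix one such number $q$.

Given a configuration and a set $T$ of columns, let $X^T$ be the payloads of the slots wired into $T$. Let $F$ consist of $P$ and the sketches of all rows and of all columns outside $T$. Define
\[
  f=\Ex_T\big[I(X_i;X^T\mid F)\big],
\]
where $T$ is the set of values of $q$ independent uniform columns.

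In the reference experiment, the chain rule gives $\sum_iI(X_i;X^T\mid F)\le H(X^T)$ for each fixed $T$. There are $Nd$ slots, and each is wired into $T$ with probability at most $q/N$. Thus $\Ex_T[H(X^T)]\le wdq$, and so $\bar f\le wdq/N$.

Now let $\theta$ be a shape with $|Z|=q$. Consider the rewired configuration for $(\theta,R)$, and take $T=\{y_s:s\in Z\}$. This set is independent of the rewired configuration and has the required distribution.

The test wiring and the new wiring differ only in the slots $R\cup Z$ of row $i$. These slots lead into $C_R\cup T$ in the test wiring, and into $C_R$ in the new one. So every column outside $C_R\cup T$ has the same sketch under both wirings. Recall that sketches of exposed columns are functions of exposed payloads. It follows that
\begin{itemize}
\item $(E_R,x_Z,\sigma_\theta)$ determines $F$, and
\item $(F,X^T)$ determines $(E_{R\cup Z},\sigma_\theta)$.
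\end{itemize}
Hence $\varepsilon(\theta)\le H(x\mid F)-H(x\mid F,X^T)=f_\theta$.

Each of these shapes has $|V|\ge q$, so $\nu(\theta)\ge q/(4h^2d)$ by~\eqref{eq:nu}. By Lemma~\ref{lem:transfer}, their values $\varepsilon(\theta)$ add up to at most $16h^2wd^2/N$. Summing over $q$ gives $16h^3wd^2/N\le0.01\,dw$.
\end{proof}

\subsection{Trading Decoys for the True Columns}

\begin{lemma}\label{lem:swap}
Let $\lambda$ be a labeling, and let $\lambda'$ be obtained from it by changing every label $j$ to $*$. Suppose that all slots with $\lambda(s)=j$ belong to $R$. Then, for every $Z\subseteq S$,
\[
  \big|H(\sigma_\lambda\mid E_R,x_Z)-H(\sigma_{\lambda'}\mid E_R,x_Z)\big|\le\frac{2^jw}{\kappa}.
\]
\end{lemma}

\begin{proof}
Let $E_R^+$ be the environment obtained by also exposing the rows $k\ne i$ with $\beta_k(j)=p_j+1$. This is just $E_R$ with $p_j$ increased by one. The wiring of the test experiment does not depend on $p_j$. So averaging over $p_j\in\{0,\dots,J_j-1\}$ gives a telescoping sum, and
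\[
  I(x;E_R^+\mid E_R)=H(x\mid E_R)-H(x\mid E_R^+)\le\frac{dw}{J_j}=\frac{2^jw}{\kappa}.
\]
Every proxy $\sigma$ is a function of $x$ and $\omega$. Therefore
\[
  0\le H(\sigma\mid E_R,x_Z)-H(\sigma\mid E_R^+,x_Z)\le I(x;E_R^+\mid E_R)\le\frac{2^jw}{\kappa}.
\]
It now suffices to show that $H(\sigma_\lambda\mid E_R^+,x_Z)=H(\sigma_{\lambda'}\mid E_R^+,x_Z)$.

For every slot $s$ with $\lambda(s)=j$, exchange $y_s$ with the column at position $s\bmod2^j$ of block $p_j+1$ of pool $j$. These positions are distinct, by the definition of a labeling. All exchanged columns are independent and uniform, so the exchange preserves the distribution of $\omega$. It turns $\sigma_\lambda$ into $\sigma_{\lambda'}$. It also leaves the set $C_R$ unchanged, because the slots involved belong to $R$.

The only slots whose wiring can change are these slots of row $i$, and the decoy slots of the other rows that use this block. The latter rows are exposed in $E_R^+$, and all these slots lead into $C_R$ both before and after the exchange. So the set of exposed payloads is unchanged, as are the edges at every unexposed node other than $u_i$. Thus $E_R^+$ carries the same information about the payloads before and after, and the two entropies are equal.
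\end{proof}

From now on, we write a dyadic interval as $W=[t_0,t_2)$. If its level is positive, we call it \emph{internal} and denote its halves by $W_1=[t_0,t_1)$ and $W_2=[t_1,t_2)$. Define
\[
  \gamma(W)=H(\mu_{t_0}\mid E_{t_0})-H(\mu_{t_0}\mid E_{t_2}).
\]
The proxy in this definition depends on $W$. Nevertheless, Lemma~\ref{lem:swap} makes these differences almost telescope along each level.

\begin{lemma}\label{lem:gamma}
$\displaystyle\sum_{W\text{ internal}}\gamma(W)\le hK+\frac{2h^2dw}{\kappa}$.
\end{lemma}

\begin{proof}
Let $W$ be internal, of level $j$. The labelings of $\mu_{t_0}$ and $\mu_{t_1}$ agree on $[0,t_0)$, where all labels exceed $j$. They differ only on $W_1$, which is labeled $*$ in the first and $j$ in the second. Applying Lemma~\ref{lem:swap} with $R=[0,t_1)$ and with $R=[0,t_2)$ gives
\[
  \gamma(W_2)\le H(\mu_{t_0}\mid E_{t_1})-H(\mu_{t_0}\mid E_{t_2})+2|W|w/\kappa .
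\]
Hence $\gamma(W_1)+\gamma(W_2)\le\gamma(W)+2|W|w/\kappa$.

So the sum of $\gamma$ over a level grows by at most $2dw/\kappa$ when we descend one level. Since $\gamma(S)\le K$, each of the $h$ internal levels contributes at most $K+2hdw/\kappa$.
\end{proof}

\subsection{The Key Lemma}

For disjoint sets $R,Z\subseteq S$, define
\[
  \help(Z\mid R)=I(x;E_{R\cup Z}\mid E_R,x_Z).
\]
This is what exposing the columns of the slots $Z$ reveals about $x$, beyond $x_Z$ itself. By the chain rule,
\begin{equation}\label{eq:split}
  \Phi(R)-\Phi(R\cup Z)=H(x_Z\mid E_R)+\help(Z\mid R).
\end{equation}

\begin{lemma}\label{lem:key}
Let $W$ be internal and $Y\in\cY$. Put
\[
  Z=W_2\cap Y,\qquad R=[0,t_0)\cup(W_1\cap Y),\qquad R'=[0,t_1).
\]
Then $\help(Z\mid R')\le\help(Z\mid R)+\err(W,Y)$, where
\[
  \err(W,Y)=\varepsilon(W_2,Y)+\gamma(W)+3|W|w/\kappa .
\]
\end{lemma}

\begin{proof}
Let $j$ be the level of $W$, and put $\delta=|W|w/\kappa$. Let $\sigma$ be the proxy of the shape $(W_2,Y)$. Its labeling agrees with that of $\mu_{t_0}$, except that $W_1$ is labeled $j$ and $Z$ is labeled $j-1$. No other slots have these two labels.

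Let $\sigma'$ be the proxy obtained from $\sigma$ by relabeling $W_1$ with $*$. If we also relabel $Z$ with $*$, we obtain $\mu_{t_0}$. In Lemma~\ref{lem:swap}, the first step costs $\delta$ and the second costs $\delta/2$.

Since $\sigma$ is a function of $x$ and $\omega$, the chain rule gives
\begin{equation}\label{eq:through}
  \help(Z\mid R')=\varepsilon(W_2,Y)+H(\sigma\mid E_{R'},x_Z)-H(\sigma\mid E_{R'\cup Z}).
\end{equation}
We bound the first entropy from above:
\begin{align*}
H(\sigma\mid E_{R'},x_Z)
 &\le H(\sigma'\mid E_{R'},x_Z)+\delta
   &&\text{(Lemma~\ref{lem:swap}, as $W_1\subseteq R'$)}\\
 &\le H(\sigma'\mid E_{R},x_Z)+\delta
   &&\text{(as $R\subseteq R'$)}\\
 &\le \help(Z\mid R)+H(\sigma'\mid E_{R\cup Z})+\delta
   &&\text{(as $\sigma'$ is a function of $x$, $\omega$)}\\
 &\le \help(Z\mid R)+H(\mu_{t_0}\mid E_{R\cup Z})+\tfrac32\delta
   &&\text{(Lemma~\ref{lem:swap})}\\
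 &\le \help(Z\mid R)+H(\mu_{t_0}\mid E_{t_0})+\tfrac32\delta
   &&\text{(as $[0,t_0)\subseteq R$).}
\end{align*}
For the second entropy, we use $R'\cup Z\subseteq[0,t_2)$ and then apply Lemma~\ref{lem:swap} twice:
\[
  H(\sigma\mid E_{R'\cup Z})\ge H(\sigma\mid E_{t_2})\ge H(\mu_{t_0}\mid E_{t_2})-\tfrac32\delta .
\]
Substituting both bounds into~\eqref{eq:through} proves the lemma.
\end{proof}

\subsection{Completing the Proof}

For $Y\in\cY$ and a dyadic interval $W=[t_0,t_2)$, let
\[
  \Gamma_Y(W)=\Phi\big([0,t_0)\big)-\Phi\big([0,t_0)\cup(W\cap Y)\big).
\]
Let $W$ be internal, and take $Z,R,R'$ as in Lemma~\ref{lem:key}. Then
\[
  \Gamma_Y(W)-\Gamma_Y(W_1)=\Phi(R)-\Phi(R\cup Z),\qquad
  \Gamma_Y(W_2)=\Phi(R')-\Phi(R'\cup Z).
\]
By~\eqref{eq:split} and Lemma~\ref{lem:key},
\begin{equation}\label{eq:step}
  \Gamma_Y(W)-\Gamma_Y(W_1)-\Gamma_Y(W_2)\;\ge\; g(W,Y)-\err(W,Y),
\end{equation}
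where $g(W,Y)=H(x_Z\mid E_R)-H(x_Z\mid E_{R'})$. Note that $g(W,Y)\ge0$, because $R\subseteq R'$. We now sum~\eqref{eq:step} over all internal $W$ and all $Y\in\cY$.

\paragraph{The left-hand side.}
For fixed $Y$, the sum telescopes to
\[
  \Phi(\emptyset)-\Phi(Y)-\sum_{t\in Y}\Big(\Phi\big([0,t)\big)-\Phi\big([0,t+1)\big)\Big).
\]
Every slot lies in $h$ of the $2h$ sets $Y$, and $\Phi(S)=0$. So the total is $h\,\Phi(\emptyset)-\sum_Y\Phi(Y)$.

\paragraph{The terms $g$.}
For each $W$, of level $j$, we keep only the set $Y$ of slots whose bit $j-1$ equals $1$. For this set we have $Z=W_2$ and $R=[0,t_0)$, and subadditivity gives
\[
  g(W,Y)\ge H(x_W\mid E_{t_0})-H(x_{W_1}\mid E_{t_0})-H(x_{W_2}\mid E_{t_1}).
\]
Summed over $W$, the right-hand side telescopes to $\Phi(\emptyset)-\sum_tH(x_t\mid E_t)$. By Lemma~\ref{lem:decode}, the terms $g$ therefore add up to at least $\Phi(\emptyset)-0.82\,dw-K$.

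\paragraph{The error terms.}
Distinct pairs $(W,Y)$ give distinct shapes $(W_2,Y)$, and the lengths of the internal intervals add up to $hd$. By Lemmas~\ref{lem:proxy} and~\ref{lem:gamma} and the choice of $\kappa$,
\[
  \sum_{W,Y}\err(W,Y)\le0.01\,dw+2h\Big(hK+\frac{2h^2dw}{\kappa}+\frac{3hdw}{\kappa}\Big)\le2h^2K+0.02\,dw .
\]

\medskip
Combining these three estimates with $\Phi(\emptyset)\le\pi dw$ from~\eqref{eq:basic}, we obtain
\[
  \sum_{Y\in\cY}\Phi(Y)\le(h-1)\pi dw+0.84\,dw+(2h^2+1)K .
\]
Comparing this with Lemma~\ref{lem:periodic} gives $(\pi-0.85)\,dw\le35h^2K$. Since $\pi\ge0.99$, we conclude that
\[
  K\ge\frac{dw}{250h^2}=\Omega\!\left(\frac{nw}{\log^7n}\right).
\]
This proves Proposition~\ref{prop:main}, and with it Theorems~\ref{thm:main} and~\ref{thm:sketch}. \qed

\section{Discussion and Open Problems}

For weights up to $n^3$ and endpoint output, the one-round bandwidth of MST lies between $\Omega(n/\log^6n)$ and $O(n\log n)$. We have not tried to optimize the logarithmic factors, but our method appears to lose some in any case, since it sums over $2h$ patterns and $h$ levels.

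\begin{openproblem}
Is the one-round bandwidth of MST with endpoint output $\Theta(n\log n)$ for weights up to $n^3$?
\end{openproblem}

Our instances give each slot its own range of weights, so they use a nearly quadratic number of weights. The $O(U\log^3n)$ upper bound only shows that a nearly linear number is necessary.

\begin{openproblem}
Does a bandwidth lower bound of $n/\operatorname{polylog}n$ already hold for weights in $\{0,\dots,n\}$?
\end{openproblem}

\end{document}
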